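# Optimal Rates for Convex Optimization with Stochastic Expectation Oracles

Claude

*Autonomous unpublished manuscript*

This note determines, up to logarithmic factors, how fast a regularized maximum of affine functions can be minimized with a stochastic expectation oracle. If the oracle has variance $\sigma^2$ and bias $\beta$, the optimal expected gap after $t$ queries is $1/t^3+\sigma^2/t+\beta^2$.

The question comes from a note of Yu and Zhang. They recall that the expectation oracle, which returns the gradient of a softmax, improves the rate from $O(1/t)$ to $O(1/t^2)$. They ask whether a stochastic version keeps this advantage, and they give a one-dimensional example where it does not. We fix the model in Section 1 and review the known bounds in Section 2. These leave three gaps:

- The example has variance of order one. In practice the optimizer sets the variance through the batch size, and the bias through the accuracy of inference.
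- Accelerated stochastic methods give $1/t^2+\sigma^2/t$. They treat the softmax as an arbitrary smooth function.
- Recent methods for matrix games are faster, but they need exact matrix-vector products, with one coordinate for every affine piece.

Section 3 gives a method that learns curvature from noisy answers and still pays only the statistical price for the noise. As a consequence, logistic regression on $N$ samples needs about $N^{1/6}$ averaged minibatch gradients, where acceleration needs $N^{1/4}$. Section 4 proves matching minimax lower bounds, and a maximin bound for the case of infinitely many pieces.

## 1. Oracle-versus-optimizer Model with a Stochastic Expectation Oracle

**Objective function** We minimize over $\mathbb R^d$

$$F(w)=\frac\mu2\|w\|^2+f(w),\qquad f(w)=\mathop{\mathbb E}_{\alpha\sim Q}\max_i\,\{\langle a_{\alpha i},w\rangle+b_{\alpha i}\}.$$

Each maximum has at most $n$ pieces, $\|a_{\alpha i}\|\le G$, and $\mathbb E\max_i|b_{\alpha i}|<\infty$. A point mass $Q$ gives the piecewise linear function of Yu and Zhang. The case $n=2$ contains the binary SVM and quantile regression. In a structured SVM, $n$ is exponentially large. The *gap* of $w$ is $F(w)-\min F$.

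**Oracle** For a temperature $T>0$ let

$$f_T(w)=T\mathop{\mathbb E}_{\alpha\sim Q}\log\sum_i\exp\frac{\langle a_{\alpha i},w\rangle+b_{\alpha i}}{T},\qquad\text{so that}\quad f\le f_T\le f+T\log n. \tag{1}$$

The gradient $\nabla f_T(w)$ is the expectation of $a_{\alpha i}$ under the Gibbs distribution. An oracle in the class $\mathcal O(\sigma,\beta)$ answers a query $(w,T)$ with one random vector $\tilde g$ such that, conditionally on the past,

$$\|\mathbb E\tilde g-\nabla f_T(w)\|\le\beta,\qquad \mathbb E\|\tilde g-\mathbb E\tilde g\|^2\le\sigma^2 .$$

For instance, one may draw $m$ examples, sample one piece from the Gibbs distribution of each, and average the slopes. This gives $\sigma^2=G^2/m$ and $\beta=0$. If the sampler is off by $\eta$ in total variation, one may take $\beta=2G\eta$.

**Method** A method $\mathcal M_t$ makes $t$ queries and outputs a point $w_{t+1}$. It knows $d,n,\mu,G,\sigma,\beta$. As in Yu and Zhang, its queries and output are deterministic functions of the answers.

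### 1.1 Definition of the rate

We study the dimension-free minimax gap

$$\epsilon^*(t)=\sup_d\ \inf_{\mathcal M_t}\ \sup_{F}\ \sup_{\mathcal O(\sigma,\beta)}\ \mathbb E\,[F(w_{t+1})-\min F].$$

From now on $\mu=G=1$ and $\sigma,\beta\in[0,1]$. The general case follows by replacing $F(w)$ with $(\mu/G^2)F(Gw/\mu)$, which divides $\sigma$ and $\beta$ by $G$.

The letter $C$ and the symbol $O(\cdot)$ denote absolute constants, and $\tilde O(\cdot)$ also hides logarithms. We write $\|s\|_A^2=s^\top As$, and $A\approx_\tau B$ means $e^{-\tau}B\preceq A\preceq e^\tau B$.

## 2. Existing Bounds for Expectation Oracles

With exact answers, smoothing gives the rate $O(\log n/t^2)$ (Nesterov, 2005). Zhang et al. (2010) implemented it for structured prediction. With unbiased noise, the method of Ghadimi and Lan (2013) applied to (1) gives

$$\epsilon^*(t)=\tilde O\Big(\frac{\log n}{t^2}+\frac{\sigma^2}{t}\Big). \tag{2}$$

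To our knowledge this is the best published bound in the model above. Its second term is the cost of estimating a mean, which is the obstruction exhibited by Yu and Zhang.

A separate line of work minimizes $\max_i(Aw)_i$ over the unit ball, given exact products with $A$ and $A^\top$. Karmarkar et al. (2026a) showed that $\tilde O(\epsilon^{-2/3})$ products suffice. This matches a lower bound of Kornowski and Shamir (2024); Wu and Fang (2026) study randomized lower bounds. Karmarkar et al. (2026b) approach the same problem by applying the ball acceleration of Carmon et al. (2020) to the softmax. In the strongly convex scaling, the exponent $2/3$ corresponds to the rate $1/t^3$.

### 2.1 Limitations of these bounds

The matrix-game methods see the score of every piece and can form arbitrary combinations of the pieces. An expectation oracle allows neither.

Noise is the more serious obstacle. One might take a method designed for exact answers and average the oracle until its error is harmless. But by Section 4, no method tolerates arbitrary errors much larger than $\sqrt\epsilon$. Each of the $\epsilon^{-1/3}$ answers would then cost $\sigma^2/\epsilon$ queries, which is already the whole statistical budget. An optimal method must therefore estimate curvature from answers that are polynomially less accurate than this, and must let their errors cancel over time.

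## 3. A Minimax Upper Bound with Noise and Bias

**Theorem 1.** *For all $t,n\ge2$ and $\sigma,\beta\in[0,1]$,*

$$\frac{R(t)}{C\log^2t}\le\epsilon^*(t)\le C\,R(t)\log^{30}t,\qquad\text{where}\quad \boxed{R(t)=\min\Big\{\frac1t,\frac{\log^2n}{t^3}\Big\}+\frac{\sigma^2}{t}+\beta^2 .}$$

The logarithmic factors involve only $t$, so the dependence on $\log n$ is also determined. This section proves the upper bound, in four steps.

1. Changes of the Hessian are controlled by the Hellinger distance between Gibbs distributions (Section 3.1).
2. A linear solver can work with inaccurate products, at a cost governed by the total *rank* of the changes in its matrix (Section 3.2).
3. This solver yields proximal steps whose gradient residual is of the order of the noise (Section 3.3).
4. An accelerated scheme with momentum at all dyadic lags keeps the total rank small, and lets the noise average out (Section 3.4).

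Several ingredients are borrowed. Regularizing toward iterates at dyadic lags, and charging failed steps to the learning of a matrix, are ideas of Karmarkar et al. (2026a) in their primal-dual setting. The outer loop is of the type of Monteiro and Svaiter (2013), with short steps as in Carmon et al. (2020). Jiang and Mokhtari (2023) learn a Hessian model online inside such a loop. Our rank-one updates are space dilations (Shor, 1985), and the second half of step 3 is recursive regularization (Allen-Zhu, 2018).

### 3.1 How the Hessian moves

Until Section 3.5 we work at unit temperature. Fix $0<\lambda\le1$ and put

$$\varphi(x)=f_1(x)+\frac\lambda2\|x\|^2,\qquad \delta(x)=\varphi(x)-\varphi(x^*),\qquad H(x)=\nabla^2f_1(x),$$

where $x^*$ minimizes $\varphi$. Let $\Pi$ be the projection onto the ball of radius $1/\lambda$. Since $\|\nabla f_1\|\le1$, this ball contains $x^*$, and $\Pi$ does not increase $\varphi$.

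Let $\pi_x(i\mid\alpha)$ be the Gibbs distribution at $x$, and define the pseudometric $h$ by

$$h^2(x,y)=\mathbb E_\alpha\sum_i\Big(\sqrt{\pi_x(i\mid\alpha)}-\sqrt{\pi_y(i\mid\alpha)}\Big)^2 .$$

**Lemma 1.** *For all $x,y$:*

*(a) $\operatorname{tr}H(x)\le1$ and $H(x)\approx_{2\|x-y\|}H(y)$.*

*(b) $\varphi(y)\ge\varphi(x)+\langle\nabla\varphi(x),y-x\rangle+h^2(x,y)$.*

*(c) For $M>0$ and $0<\tau\le1$, at most $16h^2(x,y)/(\tau^2M)$ eigenvalues of $(H(y)+MI)^{-1}(H(x)+MI)$ lie outside $[e^{-\tau},e^\tau]$.*

*Proof.* We have $H(x)=\mathbb E_\alpha\operatorname{Cov}_{\pi_x}(a_{\alpha i})$, which gives the trace bound. Let $\bar a_\alpha$ be the mean slope under $\pi_y$. Then

$$H(x)\preceq\mathbb E_\alpha\sum_i\pi_x(i\mid\alpha)(a_{\alpha i}-\bar a_\alpha)(a_{\alpha i}-\bar a_\alpha)^\top. \tag{3}$$

Since $\pi_x\le e^{2\|x-y\|}\pi_y$, part (a) follows. The Bregman divergence of $f_1$ is $\mathbb E_\alpha\mathrm{KL}(\pi_x\|\pi_y)\ge h^2(x,y)$, which gives (b).

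For (c), insert $\pi_x\le(1+\tau)\pi_y+\frac2\tau(\sqrt{\pi_x}-\sqrt{\pi_y})^2$ into (3). This gives $H(x)\preceq(1+\tau)H(y)+E$ with $E\succeq0$ and $\operatorname{tr}E\le8h^2/\tau$. The matrix $E$ has at most $8h^2/(\tau^2M)$ eigenvalues above $\tau M$. On the orthogonal complement of their eigenvectors, $H(x)+MI\preceq e^\tau(H(y)+MI)$ as quadratic forms. Apply the Courant–Fischer theorem, and then exchange $x$ and $y$. □

### 3.2 A linear solver that pays only for rank

Consider a stream of systems $A_is=g_i$. Call a symmetric matrix *admissible* if its spectrum lies in a fixed interval $[m_-,m_+]$, where $m_->0$ and $\kappa=m_+/m_-\ge e^2$. Each $A=A_i$ is admissible, and is available only through *approximate products*: given $s$, we receive some $y$ with

$$\|y-As\|_{A^{-1}}\le2^{-23}\|s\|_A. \tag{4}$$

The solver keeps an admissible matrix $B$ from one system to the next. Let $c=512$. An *attempt* on $(A,g)$ sets $r_0=g$ and performs $\lceil C\log\kappa\rceil$ steps

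$$s_j=B^{-1}r_j,\qquad y_j=\text{approximate product with }s_j,\qquad r_{j+1}=r_j-y_j/c .$$

It then returns $s=\sum_js_j/c$. At each step it computes $P_j=\langle s_j,y_j\rangle$ and checks for a *mistake*, with $q=1/\log\kappa$:

- If $\|s_j\|_B^2>cP_j$, replace $B$ by $B-(1-e^{-q})Bs_js_j^\top B/\|s_j\|_B^2$.
- Otherwise, if $\|y_j\|_{B^{-1}}^2>cP_j$, replace $B$ by $B+(e^q-1)y_jy_j^\top/\|y_j\|_{B^{-1}}^2$.

After a mistake, the eigenvalues of $B$ are clipped to $[m_-,m_+]$ and a new attempt begins.

**Lemma 2.** *Every returned vector satisfies $\|s-A^{-1}g\|_A\le\frac14\|g\|_{A^{-1}}$. Let $U_0$ be the initial $B$, and let $U_1,\dots,U_N$ be any admissible matrices with $U_i/64\preceq A_i\preceq64U_i$, possibly chosen in hindsight. Then the number of products used on the first $N$ systems is*

$$O\Big(N\log\kappa+\log^4\kappa\sum_{i=1}^N\operatorname{rank}(U_i-U_{i-1})\Big).$$

*Proof.* By (4), both $\|s_j\|_A^2$ and $\|y_j\|_{A^{-1}}^2$ are at most $2P_j$.

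*Accuracy.* In a step without a mistake,

$$\|r_{j+1}\|_{B^{-1}}^2\le\|r_j\|_{B^{-1}}^2-P_j/c\le(1-c^{-2})\|r_j\|_{B^{-1}}^2 .$$

Hence $\sum_j\|r_j\|_{B^{-1}}\le2c^2\|g\|_{B^{-1}}$. The first inequality also gives $P_j\le c\|r_j\|_{B^{-1}}^2$, so $\|s_j\|_A\le\sqrt{2c}\,\|r_j\|_{B^{-1}}$. From $\|g\|_{B^{-1}}^2=\langle g,s_0\rangle\le\|g\|_{A^{-1}}\|s_0\|_A$ we get $\|g\|_{B^{-1}}\le\sqrt{2c}\,\|g\|_{A^{-1}}$.

Now $As-g=\frac1c\sum_j(As_j-y_j)-r_{\rm last}$. In the $A^{-1}$ norm, the first term is at most $2^{-23}\cdot4c^2\|g\|_{A^{-1}}=\frac18\|g\|_{A^{-1}}$. The second is at most $\sqrt\kappa\,\|r_{\rm last}\|_{B^{-1}}\le\frac18\|g\|_{A^{-1}}$ when $C$ is large.

*Mistakes.* For the current comparator $U$, put $W=B^{-1/2}UB^{-1/2}$ and

$$\Phi=\operatorname{tr}(W^q+W^{-q}-2I)\ge0 .$$

Initially $\Phi=0$. Both updates have the form $B\mapsto B^{1/2}(I+(e^\tau-1)vv^\top)B^{1/2}$ with $\|v\|=1$. The map $X\mapsto\operatorname{tr}X^q$ is concave, so $\operatorname{tr}W^{-q}$ is concave in $B$ and $\operatorname{tr}W^q$ is concave in $B^{-1}$. Their tangent bounds show that $\Phi$ increases by at most

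$$q\big[(e^\tau-1)\,v^\top W^{-q}v+(e^{-\tau}-1)\,v^\top W^qv\big], \tag{5}$$

and this bound is exact to first order in $\tau$.

In a mistake of the first kind, $\tau=-q$ and $v\propto B^{1/2}s_j$. Thus $v^\top Wv=\|s_j\|_U^2/\|s_j\|_B^2\le128/c<1/e$. Jensen's inequality gives $v^\top W^qv\le e^{-q}$ and $v^\top W^{-q}v\ge e^q$. So (5) is at most $q(2-e^q-e^{-q})\le-q^3$. In a mistake of the second kind, $\tau=q$, $v\propto B^{-1/2}y_j$ and $v^\top W^{-1}v<1/e$, and the same bound follows.

If $v$ is an eigenvector of $B$ with eigenvalue above $m_+$, then $v^\top Wv\le1$, so $v^\top W^qv\le1\le v^\top W^{-q}v$. By (5), lowering this eigenvalue continuously to $m_+$ does not increase $\Phi$. Eigenvalues below $m_-$ are treated symmetrically.

Finally, a rank-$r$ change of $U$ changes the eigenvalue counting function of $W$ by at most $r$ at every point. The function $x^q+x^{-q}-2$ has total variation less than 3 on $[1/\kappa,\kappa]$, so $\Phi$ changes by at most $3r$. There are therefore at most $3q^{-3}\sum_i\operatorname{rank}(U_i-U_{i-1})$ mistakes. The choice $U_i=A_i$ shows in particular that the solver always terminates. □

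### 3.3 Proximal steps from rough gradients

Fix $L\in[\lambda,1]$. Let $\ell$ be the least positive integer with $2^{\ell-1}\ge64\ell\sqrt{L/\lambda}$, and put

$$K=2^{\ell-1}\le128\,\ell\sqrt{L/\lambda},\qquad\rho=2^{-26}.$$

The *levels* are the numbers $L,2L,4L,\dots,\bar M$, where $\bar M$ is the first one that is at least $2K/\rho$. Their number $J$ satisfies $\ell\le J=O(\log(2/\lambda))$. Fix a noise level

$$0<\nu\le\rho^2L/(24J),\qquad\text{and put}\quad\bar\nu=12J\nu,\quad\Lambda=\log\frac1{\lambda\nu}. \tag{6}$$

A *rough gradient* at $x$ is any vector $\hat g(x)$ within distance $\nu$ of $\nabla\varphi(x)$. Each level $M$ has its own copy of the solver, with $m_-=M/64$, $m_+=64(1+M)$ and initial matrix $MI$.

**Lemma 3.** *Given $y$ with $\|\nabla\varphi(y)\|\le2K$ and a capacity $\Gamma\in[L/\bar M,1]$, one can find a point $u$ and a level $M$, with weight $\gamma=L/M\le\Gamma$, such that*

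*(a) $\|u-y\|\le8\rho$ and $\|\nabla\varphi(u)-M(y-u)\|\le\bar\nu$;*

*(b) $\gamma>\Gamma/2$ or $\gamma\|\nabla\varphi(u)\|\ge\rho L$.*

*The procedure uses only levels $M'\ge M$. At each of them it solves $O(\Lambda)$ systems with matrix $A_{M'}=H(y)+(\lambda+M')I$. Each system and each product costs $O(1)$ rough gradients.*

*Proof.* For $s\ne0$, the product with $A=A_M$ is approximated by

$$\frac{\|s\|}\rho\Big(\hat g\big(y+\rho s/\|s\|\big)-\hat g(y)\Big)+Ms .$$

By Lemma 1(a), its error in the $A^{-1}$ norm is at most $(3\rho+2\nu/(\rho M))\|s\|_A\le5\rho\|s\|_A$. So (4) holds.

*Newton iteration.* Let $\psi(x)=\varphi(x)+\frac M2\|x-c\|^2$ for some center $c$, and suppose its minimizer $p$ satisfies $\|p-y\|\le8\rho$. For $\|x-y\|\le16\rho$, Lemma 1(a) gives

$$\|A^{-1}\nabla\psi(x)-(x-p)\|_A\le\tfrac18\|x-p\|_A,\qquad\text{hence}\quad\|x-p\|_A\le\tfrac87\|\nabla\psi(x)\|/\sqrt M. \tag{7}$$

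Call $x$ *warm* if $\|x-p\|_A\le8\rho\sqrt M$. A warm point lies within $16\rho$ of $y$. Apply the solver to $\hat g(x)+M(x-c)$ and subtract the result from $x$. By (7) and Lemma 2, the error $E=\|x-p\|_A$ becomes at most $E/2+\frac54\nu/\sqrt M$. Thus $x$ stays warm, and after $O(\Lambda)$ iterations

$$\|x-p\|_A\le3\nu/\sqrt M,\qquad\|x-p\|\le3\nu/M. \tag{8}$$

*Descent.* With center $c=y$, run the Newton iteration at the levels $M=\bar M,\bar M/2,\dots$. Start the first run at $y$ and each later run at the previous output. Write $\psi_M,p_M,x_M$ for the objective, minimizer and output. Stop as soon as $\|x_M-y\|\ge2\rho$ or $2L/M>\Gamma$. This happens at $M=L$ at the latest, and it ensures $L/M\le\Gamma$.

We check that all starts are warm. At the top level, $\|p_{\bar M}-y\|\le2K/\bar M\le\rho$, and (7) shows that $y$ is warm. If we did not stop at level $2M$, then $\|p_{2M}-y\|\le3\rho$. Therefore $\nabla\psi_M(p_{2M})=M(y-p_{2M})$ has norm at most $3\rho M$. Strong convexity gives $\|p_M-y\|\le6\rho$, and (7) and (8) show that $x_{2M}$ is warm for $\psi_M$.

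*Ascent.* The descent locates $p_M$, but the gradient at $x_M$ can still be far from the gradient at $p_M$. Let $M_0=M$ be the stopping level, and put $c_0=y$, $p_0=p_M$, $x_0=x_M$. Until $M_i=\bar M$, set

$$M_i=2M_{i-1},\qquad c_i=(c_{i-1}+x_{i-1})/2,$$

and run the Newton iteration from $x_{i-1}$. Write $\psi_i,p_i,x_i$ for its objective, minimizer and output. Let $u$ be the last output.

Up to a constant, $\psi_i=\psi_{i-1}+\frac{M_{i-1}}2\|\cdot-x_{i-1}\|^2$. Hence $\|\nabla\psi_i(p_{i-1})\|\le3\nu$ and $\|p_i-p_{i-1}\|\le3\nu/M_i$. In particular all $p_i$ lie within $7\rho$ of $y$. By (7) and (8), $\|x_{i-1}-p_i\|_{A_{M_i}}\le10\nu/\sqrt{M_i}$, so these starts are warm too.

Since $\nabla\varphi(p_i)=M_i(c_i-p_i)$,

$$\nabla\varphi(p_i)-\nabla\varphi(p_{i-1})=M_{i-1}(x_{i-1}-p_{i-1})+M_i(p_{i-1}-p_i),$$

which has norm at most $6\nu$. As $\nabla\varphi$ is 2-Lipschitz and $\bar M\ge1$, the gradient at $u$ is within $6\nu$ of the gradient at the last $p_i$. Also $\|u-p_0\|\le6\nu/M$ and $\nabla\varphi(p_0)=M(y-p_0)$. Adding these errors gives (a).

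If $\gamma\le\Gamma/2$, the descent stopped because $\|x_M-y\|\ge2\rho$. Then $\|\nabla\varphi(u)\|\ge2\rho M-9\nu-\bar\nu\ge\rho M$, which gives (b). □

### 3.4 Momentum at all dyadic lags

The outer loop needs a second kind of estimate. A *fresh gradient* has conditional mean square error at most $\nu^2$ and conditional bias at most $\beta_0=\nu(\lambda/L)^{1/4}$. Put

$$\theta=\frac{16\ell}K\le\frac14,\qquad\eta=\frac1{8\theta L},\qquad\omega_l=\frac{(1-\theta)2^{-l}}{\sum_{i=0}^{\ell-1}2^{-i}}\quad(0\le l<\ell).$$

Then $\theta+\sum_l\omega_l=1$ and $2^{-l}/4\le\omega_l\le2^{-l}$.

A *pass* starts from a point $x_0$ with $\|x_0\|\le1/\lambda$. It initializes the solvers and sets $z_1=x_0$ and $x_k=x_0$ for $k<0$. It then runs blocks $k=1,\dots,K$. A block starts with capacity $\Gamma=1$ and performs *trials* until $\Gamma=0$. Trials are numbered $j=1,2,\dots$ throughout the pass, and each does the following.

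- Set $y_j=\theta z_j+\sum_l\omega_lx_{k-2^l}$.
- Apply Lemma 3 to $(y_j,\Gamma)$ to get $u_j$ and $\gamma_j$. Subtract $\gamma_j$ from $\Gamma$.
- Draw a fresh gradient $\hat g_j$ at $u_j$, and set $z_{j+1}=\Pi\big[(1-\tfrac{\gamma_j}K)z_j+\tfrac{\gamma_j}Kx_0-\eta\gamma_j\hat g_j\big]$.

At the end of block $k$, set $x_k=\sum\gamma_ju_j$, summed over the trials of that block. The pass returns $\bar x=\Pi\big[\frac1K\sum_{k=1}^Kx_k\big]$.

The capacity is always a multiple of $L/\bar M$. So the weights of a block sum to exactly 1, and a block has at most $\bar M/L$ trials. By induction $\|x_k\|\le1/\lambda+k$, so $\|\nabla\varphi(y_j)\|\le2+K\le2K$, as Lemma 3 requires.

**Proposition 1.** *Under (6), a pass satisfies*

$$\mathbb E\,\delta(\bar x)\le\frac{\delta(x_0)}8+\frac{8\bar\nu^2}{\sqrt{\lambda L}},$$

*and its expected number of rough and fresh gradients is $O\big(\Lambda^8\big(\sqrt{L/\lambda}+(1+\delta(x_0))/L\big)\big)$.*

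*Proof.* Write $g_j=\nabla\varphi(u_j)$. In sums over $j$, the index $k$ denotes the block of trial $j$. Define

$$D=\sum_j\gamma_j\Big[h^2(u_j,x_k)+\sum_l\omega_lh^2(u_j,x_{k-2^l})\Big].$$

*Step 1: an energy inequality.* By the definition of $y_j$ and Lemma 1(b),

$$\langle g_j,y_j-u_j\rangle\le\theta\langle g_j,z_j-x^*\rangle-\delta(u_j)+\sum_l\omega_l\big[\delta(x_{k-2^l})-h^2(u_j,x_{k-2^l})\big].$$

We multiply by $\gamma_j$, sum over $j$, and use three estimates.

- Lemma 3(a) gives $\gamma_j\langle g_j,y_j-u_j\rangle\ge\gamma_j^2(\|g_j\|^2-\bar\nu^2)/(2L)$.
- Within block $k$, Lemma 1(b) at $x_k$ gives $\sum\gamma_j\delta(u_j)\ge\delta(x_k)+\sum\gamma_jh^2(u_j,x_k)$.
- Since $\omega_l2^l\le1$, we have $\sum_{k=1}^K\sum_l\omega_l\delta(x_{k-2^l})\le(1-\theta)\sum_{k=1}^K\delta(x_k)+\ell\delta(x_0)$.

As $\sum_j\gamma_j^2\le\sum_j\gamma_j=K$, the result is

$$\frac1{2L}\sum_j\gamma_j^2\|g_j\|^2+\theta\sum_{k=1}^K\delta(x_k)+D\le\ell\delta(x_0)+\frac{K\bar\nu^2}{2L}+\theta\sum_j\gamma_j\langle g_j,z_j-x^*\rangle. \tag{9}$$

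Let $Z_j=\|z_j-x^*\|^2$. Convexity of the squared norm gives

$$Z_{j+1}\le\big(1-\tfrac{\gamma_j}K\big)Z_j+\tfrac{\gamma_j}KZ_1-2\eta\gamma_j\langle\hat g_j,z_j-x^*\rangle+2\eta^2\gamma_j^2\|\hat g_j\|^2 .$$

The quantities $\gamma_j,u_j,z_j$ are fixed before $\hat g_j$ is drawn. In conditional expectation, $\|\hat g_j\|^2$ is at most $2\|g_j\|^2+2\nu^2$, and the bias contributes at most

$$2\eta\gamma_j\beta_0\sqrt{Z_j}\le\tfrac{\gamma_j}KZ_j+\gamma_jK\eta^2\beta_0^2 .$$

The number of trials is bounded, so we may sum and take expectations:

$$\theta\,\mathbb E\sum_j\gamma_j\langle g_j,z_j-x^*\rangle\le8\theta^2LZ_1+\frac{K^2\beta_0^2}{16L}+\frac{K\nu^2}{4L}+\frac1{4L}\mathbb E\sum_j\gamma_j^2\|g_j\|^2 .$$

The first term on the right is at most $\delta(x_0)$, because $Z_1\le2\delta(x_0)/\lambda$ and $\theta^2L/\lambda\le1/16$. The next two sum to at most $K\bar\nu^2/(2L)$, because $K\beta_0^2\le128\ell\nu^2$ and $\ell\le J$. Substituting in (9),

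$$\mathbb E\Big[\frac1{4L}\sum_j\gamma_j^2\|g_j\|^2+\theta\sum_{k=1}^K\delta(x_k)+D\Big]\le\mathcal E:=2\ell\delta(x_0)+\frac{K\bar\nu^2}L. \tag{10}$$

Dividing by $\theta K=16\ell$ proves the bound on $\mathbb E\,\delta(\bar x)$.

*Step 2: the number of trials.* A trial with $\gamma>\Gamma/2$ more than halves the capacity, so each block has at most $J$ such trials. By Lemma 3(b), every other trial contributes at least $\rho^2L/4$ to the left side of (10). The expected number of trials is therefore $O(KJ+\mathcal E/L)$.

*Step 3: a shallow tree of iterates.* The triangle inequality for $h$, averaged over the trials of each block, gives

$$\sum_{k=1}^K\sum_l2^{-l}h^2(x_k,x_{k-2^l})\le8D .$$

For a shift $s\in\{0,\dots,K-1\}$, form a tree on the nodes $0,\dots,K+s$. Node $i$ carries the point $x_{i-s}$. The parent of $i\ge1$ is $i-2^{v(i)}$, where $2^{v(i)}$ is the largest power of two dividing $i$. This tree has depth at most $\ell$, and every subtree is an interval of integers.

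For a uniform shift and $1\le k\le K$, we have $v(k+s)<\ell$, and $v(k+s)=l$ has probability at most $2^{-l}$. Edges into nodes $i\le s$ have $h=0$. Hence, for each realization of the pass, some shift makes the sum of $h^2$ over all edges at most $8D$. Fix that shift. The tree is used only in the analysis.

*Step 4: comparators of small total rank.* We use the following rounding fact. Suppose $U\approx_\tau A$, and at most $r$ eigenvalues of $A^{-1}A'$ lie outside $[e^{-\tau'},e^{\tau'}]$. Then some $U'\approx_{\tau+\tau'}A'$ has $\operatorname{rank}(U'-U)\le r$. Indeed, by Courant–Fischer, at most $r$ eigenvalues of $U^{-1}A'$ lie outside $[e^{-\tau-\tau'},e^{\tau+\tau'}]$. In a basis where $U=I$ and $A'$ is diagonal, copy those entries of $A'$ into $U$.

Fix a level $M$. Since $\operatorname{tr}H(x_0)\le1$, there is $V_0\approx_1H(x_0)+MI$ with $\operatorname{rank}(V_0-MI)\le1/M$. Go down the tree, using the rounding fact and Lemma 1(c) with tolerance $1/\ell$ on every edge. This gives matrices $V_i\approx_2H(x_{i-s})+MI$, and the ranks of their differences along edges sum to at most $128\ell^2D/M$. Because subtrees are intervals, each edge difference is added once and removed at most once as $i$ increases. Hence

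$$\sum_i\operatorname{rank}(V_i-V_{i-1})\le256\ell^2D/L .$$

If trial $j$ uses level $M$, then $1/M\le\gamma_j/L$. One more rounding, with tolerance 1, gives $U_j\approx_3H(u_j)+MI$ with

$$\operatorname{rank}(U_j-V_{k+s})\le16\gamma_jh^2(u_j,x_k)/L .$$

The matrix $U_j$ is admissible. Since $\|u_j-y_j\|\le8\rho$ and $\lambda\le M$, it is within a factor 64 of $H(y_j)+(\lambda+M)I$. Use it as the comparator for all level-$M$ systems of trial $j$. The total rank in Lemma 2 is then $O((1+\ell^2D)/L)$.

*Step 5: counting.* The numbers $J$, $\ell$ and $\log\kappa$ are all $O(\Lambda)$. By Lemmas 2 and 3, the pass uses $O(\Lambda^3)$ gradients per trial, plus $O(\Lambda^7(1+D)/L)$ for mistakes. Finally, $\mathbb ED\le\mathcal E$ by (10), and $\mathcal E/L\le2\ell\delta(x_0)/L+K$ because $\bar\nu\le L$. Together with Step 2, this gives the stated count. □

### 3.5 Lowering the temperature

*Proof of the upper bound in Theorem 1.* Let $\Delta=1+\log n$, $0<\epsilon<1$ and $\Lambda_\epsilon=\log(e/\epsilon)$. We show that if $\beta^2\le\epsilon/(C\Lambda_\epsilon^2)$, then expected gap $O(\epsilon)$ is reached within

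$$O\Big(\Lambda_\epsilon^{10}\min\Big\{\frac1\epsilon,\Big(\frac{\Delta^2}\epsilon\Big)^{1/3}\Big\}+\Lambda_\epsilon^{12}\frac{\sigma^2}\epsilon\Big) \tag{11}$$

queries. The theorem follows by taking $\epsilon=CR(t)\log^{30}t$, for which $\Lambda_\epsilon=O(\log t)$. If this $\epsilon$ is at least 1, output $0$.

*Low accuracy.* Let $F_T=\frac12\|\cdot\|^2+f_T$. Its minimizer $w_T^*$ lies in the unit ball. Run projected stochastic gradient descent on this ball with steps $4/(k+1)$, and put $d_k=\mathbb E\|w_k-w_T^*\|^2$. The usual one-step estimate, with $\beta\|w-w_T^*\|\le\beta^2+\frac14\|w-w_T^*\|^2$, reads

$$\mathbb EF_T(w_k)-\min F_T\le\tfrac{k-1}8d_k-\tfrac{k+1}8d_{k+1}+\tfrac Ck+\beta^2 .$$

Average the first $t'$ iterates with weights proportional to $k$, as in Lacoste-Julien et al. (2012). By (1), the expected gap for $F$ is at most $C/t'+\beta^2+T\log n$. Taking $T=\epsilon/\Delta$ proves (11) when $\epsilon\ge1/\Delta$. When $\epsilon<1/\Delta$, the same method gives a point $w^0$ with expected gap at most $4/\Delta$, using $O(\Delta)\le O((\Delta^2/\epsilon)^{1/3})$ queries.

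*High accuracy.* Let $\epsilon_s=2^{-s}/\Delta$, and run stages $s=1,\dots,S$, where $S$ is the first index with $\epsilon_S\le\epsilon$. Stage $s$ uses

$$T=\lambda=\epsilon_s/\Delta,\qquad L=2^{-s/3},\qquad\nu=L/(C_1\Lambda_\epsilon),$$

with $C_1$ a large constant. Since $\lambda\ge\epsilon^2/2$, condition (6) holds and $\Lambda=O(\Lambda_\epsilon)$. Moreover,

$$\sqrt{L/\lambda}=\Delta/L,\qquad\sqrt{\lambda L}=L^2/\Delta,\qquad\beta_0^2=\epsilon_s/(C_1\Lambda_\epsilon)^2 .$$

By the assumption on $\beta$, we may take $\beta\le\beta_0/12\le\nu/12$.

The function $\varphi(x)=F_T(Tx)/T$ has the form of Section 3.1, with offsets $b_{\alpha i}/T$, and $\nabla\varphi(x)=\nabla f_T(Tx)+\lambda x$. Run one pass from $x_0=w^{s-1}/T$, and set $w^s=T\bar x$.

Suppose $w^{s-1}$ has expected gap at most $4\epsilon_{s-1}$. Then $\mathbb E\delta(x_0)\le9\Delta$ by (1), and Proposition 1 gives $\mathbb E\delta(\bar x)\le\frac98\Delta+\Delta$. By (1) again, $w^s$ has expected gap at most $4\epsilon_s$. The stage uses $O(\Lambda_\epsilon^8\Delta2^{s/3})$ gradients in expectation.

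*Producing the gradients.* An average of $1+\lceil144\sigma^2/\nu^2\rceil$ answers has bias at most $\beta$ and root mean square error at most $\nu/6$. It therefore supplies a fresh gradient, and its error exceeds $\nu/3$ with conditional probability at most $1/4$.

For a rough gradient we use the selection rule of Nemirovski and Yudin (1983). Take $r$ such averages and choose the first that is within $2\nu/3$ of more than half of them, or $0$ if there is none. If more than half have error at most $\nu/3$, the chosen one has error at most $\nu$. By Azuma's inequality this fails with probability at most $e^{-r/8}$. Take $r=\lceil C\Lambda_\epsilon\rceil$.

Consider the *ideal* process, in which every failed rough gradient is replaced by the exact gradient. The analysis above applies to it. Since $2^S\le2/(\Delta\epsilon)$, one run through all stages makes in expectation at most

$$\mathcal T=C\big(\Lambda_\epsilon^9(\Delta^2/\epsilon)^{1/3}+\Lambda_\epsilon^{11}\sigma^2/\epsilon\big)$$

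queries, and its output has expected gap at most $4\epsilon$.

*A hard budget.* Abort a run if it would exceed $2\mathcal T$ queries, and start again. Make at most $\lceil\log_2(1/\epsilon)\rceil$ runs. Output the result of the first completed run, or $0$ if there is none. Every output lies in the unit ball, where the gap is at most 3.

Given the past, each ideal run completes with probability at least $1/2$. So at most two runs are started in expectation, and all runs fail with probability at most $\epsilon$. The ideal output thus has expected gap at most $8\epsilon+3\epsilon$. The total budget is polynomial in $1/\epsilon$, so by the choice of $r$ the real and ideal processes differ with probability at most $\epsilon$. This proves (11). □

The method also applies when the softmax is itself the loss, as in logistic regression and conditional random fields.

**Theorem 2.** *Let $\varphi$ be as in Section 3.1, with $\delta(0)\le\Delta$ for a known $\Delta\in[1,\lambda^{-1/2}]$. Let $0<\epsilon<1$ and $\beta^2\le\lambda\epsilon/(C\log^2(2/\lambda))$. Then*

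$$\tilde O\Big(\Big(\frac\Delta\lambda\Big)^{1/3}+\frac{\sigma^2}{\lambda\epsilon}\Big)$$

*queries at $T=1$ suffice to find $x$ with $\mathbb E\,\delta(x)=O(\epsilon)$. The hidden factor is polylogarithmic in $2/(\lambda\epsilon)$.*

*Proof.* Take $L=(\Delta^2\lambda)^{1/3}$ and $\nu^2=\epsilon\sqrt{\lambda L}/(C_1\log(2/\lambda))^2$. Since $\sqrt{\lambda L}=L^2/\Delta$, condition (6) holds. Also $\beta_0^2=\lambda\epsilon/(C_1\log(2/\lambda))^2$, so we may take $\beta\le\beta_0/12$.

By Proposition 1, $O(\log(2\Delta/\epsilon))$ successive passes from $0$ reach expected gap $O(\epsilon)$. Each uses $\tilde O(\sqrt{L/\lambda})$ gradients in expectation, and each gradient costs $\tilde O(1+\sigma^2/\nu^2)$ queries. Impose a hard budget as before, now with failure probabilities $\lambda\epsilon$, since $\delta\le3/\lambda$ on the ball of radius $1/\lambda$. □

For example, consider binary logistic regression with features in the unit ball and a comparator of norm $r_0\in[1,\sqrt N)$. Take $\Delta=1$, $\epsilon=r_0/\sqrt N$ and $\lambda=\epsilon/r_0^2$, and use minibatches of size $\lceil N\lambda^{1/3}\rceil$. Theorem 2 gives excess risk $O(r_0/\sqrt N)$ from $\tilde O(N)$ samples and $\tilde O((r_0\sqrt N)^{1/3})$ averaged gradients. Accelerated minibatch methods need $(r_0\sqrt N)^{1/2}$ (Cotter et al., 2011). For the hinge loss, Theorem 1 likewise lowers the count from the $N^{1/2}$ implied by (2) to $N^{1/3}$.

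## 4. Minimax and Maximin Lower Bounds

*Proof of the lower bound in Theorem 1.* It suffices to treat the three terms of $R(t)$ separately. The first two arguments are standard.

*Bias.* For $F(w)=\frac12w^2\pm\beta w$, the oracle may always answer $0$. On one of the two problems the gap is then at least $\beta^2/2$.

*Variance.* Take $F(w)=\frac12w^2\pm aw$ with $a=\sigma/(2\sqrt t)$, and add $\mathcal N(0,\sigma^2)$ noise to the slope. For $\sigma>0$, the two laws of the answers have Kullback–Leibler divergence $1/2$. By Pinsker's inequality, on one of the problems the output fails to have the sign of the minimizer with probability at least $1/4$. The expected gap is then at least $a^2/8=\sigma^2/(32t)$.

*Exact answers.* We use a resisting oracle (Nemirovski and Yudin, 1983) on a chain of differences. Kornowski and Shamir (2024) also use a chain; here unequal multiplicities produce the factor $\log^2n$.

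Let $N=2t$ and $d=N+t+1$. For orthonormal $v_1,\dots,v_N$ and integers $m_1\ge\dots\ge m_N\ge1$, with $m_{N+1}=0$, put

$$a_j=\frac12\Big(v_j-\frac{m_{j+1}}{m_j}v_{j+1}\Big),\qquad w^\circ=-c\sum_{j=1}^N\frac{m_j+\dots+m_N}{m_j}\,v_j .$$

Then $\|a_j\|\le1$, $\langle a_j,w^\circ\rangle=-c/2$, and

$$\sum_{j\ge s}m_ja_j=\tfrac12m_sv_s. \tag{12}$$

We use one of two losses:

$$f^{\rm I}(w)=\max_j\langle a_j,w\rangle,\qquad f^{\rm II}(w)=\frac1N\sum_j\max\Big\{0,\frac c2+\langle a_j,w\rangle\Big\}.$$

In $f^{\rm I}$, piece $j$ is listed $m_j$ times. In $f^{\rm II}$, all $m_j$ equal 1.

Suppose $w$ is orthogonal to $v_s,\dots,v_N$. Then all pieces $j\ge s$ have the same score. By (12), the exact answer at $(w,T)$ depends only on $w$, $T$ and $v_1,\dots,v_s$. So we may choose each $v_s$, for $s\le t$, orthogonal to the first $s$ queries. We choose the remaining vectors orthogonal to all queries and to the output. The answers are consistent with the final problem, and $\langle a_j,w_{t+1}\rangle=0$ for $j>t$.

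If $n\ge4N^2$, use $f^{\rm I}$ with

$$k=\log_2\frac n{2N}\ge\frac12\log_2n,\qquad r=\lceil N/k\rceil,\qquad m_j=2^{\lfloor(N-j)/r\rfloor}.$$

There are at most $N2^k\le n$ pieces. Also $m_j+\dots+m_N\le2rm_j$, so $F(w^\circ)\le-c/2+2c^2r^2N$, while $F(w_{t+1})\ge0$. With $c=1/(8r^2N)$, the gap is at least

$$\frac1{32r^2N}\ge\frac1{128}\min\Big\{\frac1N,\frac{k^2}{N^3}\Big\}.$$

If $n<4N^2$, use $f^{\rm II}$, which has two pieces per example. Here $F(w_{t+1})\ge c/4$ and $F(w^\circ)\le c^2N^3/2$. With $c=1/(4N^3)$, the gap is at least $1/(32N^3)$. This suffices because $\log n=O(\log t)$. □

The hard problem above depends on the method and on $t$. Yu and Zhang sought a *maximin* bound, in which one problem is hard for all methods. Some restriction is needed, since a method could simply output the minimizer. A countable family is enough of a restriction, for example all methods given by finite programs. Hinder and Jiang (2026) study related asymptotic lower bounds.

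We now allow infinitely many pieces in the Hilbert space $\ell^2$. The oracle returns the exact gradient of $T\log\sum_j2^{-j}\exp(\langle a_j,w\rangle/T)$.

**Theorem 3.** *Let $(\mathcal M^i_t)_{t\ge1}$, $i=1,2,\dots$, be countably many sequences of methods. There is one objective $F(w)=\frac12\|w\|^2+\sup_j\langle a_j,w\rangle$, with $\|a_j\|\le3$, on which $\mathcal M_t^i$ has gap at least $1/(8t+4)$ for every $i$ and every $t\ge i$.*

*Proof.* Let $c_1=1/2$ and $c_{k+1}=c_k-c_k^2$. Then $\sum_{j\ge k}c_j^2=c_k$. Also $1/c_{k+1}\le1/c_k+2$, so $c_k\ge1/(2k)$. For an orthonormal sequence $(v_k)$ put

$$\bar a_k=v_k+\sum_{j<k}c_jv_j,\qquad a_k=2\bar a_k-\bar a_{k+1},\qquad w^\circ=-\sum_jc_jv_j .$$

Then $\|a_k\|\le3$ and $\langle\bar a_k,w^\circ\rangle=-c_1$ for all $k$. Hence $F(w^\circ)=-c_1/2$.

Suppose $w$ is orthogonal to $v_k,v_{k+1},\dots$. All pieces $j\ge k$ then have the same score $\sum_{i<k}c_i\langle v_i,w\rangle$, and $\sum_{j\ge k}2^{-j}a_j=2^{1-k}\bar a_k$. So the answer at $w$ involves only $v_1,\dots,v_k$. Moreover $F(w)\ge-\frac12\sum_{i<k}c_i^2$, so the gap of $w$ is at least $c_k/2\ge1/(4k)$.

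For each pair $i\le t$, schedule the $s$-th query of $\mathcal M_t^i$ at time $t+s$, and its output at time $2t+1$. At time $k$, choose $v_k$ orthogonal to $v_1,\dots,v_{k-1}$ and to the finitely many points scheduled up to time $k$. Then answer the queries of time $k$. All answers are consistent with the final $F$, and the output of $\mathcal M_t^i$ has gap at least $1/(4(2t+1))$. □

### 4.1 Discussions on the assumptions

The bounds are dimension-free. When $d$ is much smaller than $t$, the first term of $R(t)$ can be beaten by cutting-plane methods. The lower bound for that term, like Theorem 3, is proved only for deterministic methods. The variance and bias terms hold for randomized methods too.

The supremum in $\epsilon^*(t)$ runs over all oracles with the given variance and bias, so a particular sampler may be more favorable. The constants and logarithmic factors in the upper bound are large, and we make no claim that the method is practical as stated.

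### 4.2 When the $1/t$ barrier can be bypassed

Theorem 1 answers the question of Yu and Zhang in quantitative form. Ignoring logarithms, including $\log n$:

- With constant variance, the rate is $1/t$ at best, as they argued.
- Nesterov's $1/t^2$ can be guaranteed exactly when $\sigma^2\lesssim1/t$ and $\beta\lesssim1/t$.
- Further accuracy keeps helping until $\sigma^2\approx1/t^2$ and $\beta\approx t^{-3/2}$, where the rate reaches $1/t^3$. Beyond that point, even exact expectations do not improve it.

## References

Z. Allen-Zhu. How to make the gradients small stochastically: even faster convex and nonconvex SGD. In *NeurIPS*, 2018.

Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford, and K. Tian. Acceleration with a ball optimization oracle. In *NeurIPS*, 2020.

A. Cotter, O. Shamir, N. Srebro, and K. Sridharan. Better mini-batch algorithms via accelerated gradient methods. In *NIPS*, 2011.

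S. Ghadimi and G. Lan. Optimal stochastic approximation algorithms for strongly convex stochastic composite optimization, II. *SIAM J. Optimization*, 23(4), 2013.

O. Hinder and Y. Jiang. Asymptotic lower bounds for continuous optimization. arXiv:2609.34303, 2026.

R. Jiang and A. Mokhtari. Accelerated quasi-Newton proximal extragradient: faster rate for smooth convex optimization. In *NeurIPS*, 2023.

I. Karmarkar, L. O'Carroll, and A. Sidford. Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347, 2026a.

I. Karmarkar, L. O'Carroll, and A. Sidford. Fast, parallel, query-efficient binary classification. arXiv:2607.04062, 2026b.

G. Kornowski and O. Shamir. The oracle complexity of simplex-based matrix games. arXiv:2412.06990, 2024.

S. Lacoste-Julien, M. Schmidt, and F. Bach. A simpler approach to obtaining an $O(1/t)$ convergence rate for the projected stochastic subgradient method. arXiv:1212.2002, 2012.

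R. D. C. Monteiro and B. F. Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. *SIAM J. Optimization*, 23(2), 2013.

A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

Y. Nesterov. Excessive gap technique in nonsmooth convex minimization. *SIAM J. Optimization*, 16(1), 2005.

N. Z. Shor. *Minimization Methods for Non-Differentiable Functions*. Springer, 1985.

W. Wu and C. Fang. Randomized matvec lower bounds for simplex-based matrix games. arXiv:2610.02095, 2026.

Y. Yu and X. Zhang. $O(1/\epsilon)$ lower bounds for convex optimization with stochastic oracles. Note, University of Alberta.

X. Zhang, A. Saha, and S. V. N. Vishwanathan. Faster rates for training max-margin Markov networks. arXiv:1003.1354, 2010.
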